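\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\Reg}{\mathcal R}
\newcommand{\W}{\mathcal W}
\newcommand{\LL}{\mathcal L}

\title{Recovering configurations and committors from\\ the continuous trajectory of one collective variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committor computed in collective variables is only as good as the assumption that the discarded coordinates do not matter. We ask how much of the discarded information remains in the trajectory of the collective variables, observed continuously and without measurement noise. For overdamped Langevin dynamics we find three settings in which an arbitrarily short piece of this trajectory determines the whole configuration, up to symmetry.

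On a flat torus this holds for \emph{every} real-analytic collective variable and every drift, with no genericity or time-scale separation. For at least five particles of equal mobility in two or three dimensions, it holds for a class of rational variables built on a connected contact graph. This class contains the second moment of the coordination numbers used for Lennard-Jones clusters. On a closed Riemannian manifold of dimension $m$, it holds for almost every smooth scalar variable, and $2m+1$ numbers read from the trajectory suffice. This is a pathwise Takens theorem for nondegenerate diffusions.

In the last setting, for gradient drift and $m\ge2$, the Mahalanobis diffusion map applied to these numbers computes the committor of the full system. Convergence holds away from finitely many points, as the amount of data tends to infinity and then the bandwidth tends to zero.
\end{abstract}

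\section{Introduction}

\subsection{Motivation}
The committor is the probability that a system reaches a product set $B$ before a reactant set $A$. It determines the reactive current and the transition rate \cite{EVE}. Because it is a function of all atomic positions $y$, it is usually replaced by a function of a few collective variables (CVs) $x=\theta(y)$. This function is computed from a reduced model whose coefficients are averages over the level sets of $\theta$ \cite{MFVC}.

Evans, Cameron and Tiwary \cite{ECT} showed that the Mahalanobis diffusion map, {\tt mmap}, approximates the generator of the reduced model. They start from the fact that $\theta$ is not a diffeomorphism. The earlier theory of Singer and Coifman \cite{SC}, which recovers the underlying process itself, is therefore unavailable. Whether the computed function is the true committor remains to be checked by shooting trajectories.

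This leaves a basic question. Is the true committor determined by the CV data at all? The value $\theta(y_t)$ usually does not determine it, but the data are a trajectory. The diffusion matrix in \cite{ECT} is the average of $JJ^\top(y)$ over a level set, where $J$ is the Jacobian of $\theta$. The quadratic variation of the trajectory gives $JJ^\top(y_t)$ \emph{before} averaging. Its entries are new collective variables, with quadratic variations of their own. We study where this process ends.

\subsection{An overview}
The theory of {\tt mmap} has been extended to enhanced sampling \cite{ECT2}, and sharp error estimates are known for the related target measure diffusion map \cite{SEC}. These results concern the discretization of a given model. The error of the reduction itself is studied in the theory of effective dynamics \cite{LL,ZHS}. It is small under hypotheses such as fast mixing on the level sets of $\theta$.

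For deterministic flows, Takens' theorem \cite{Takens} recovers the state from $2m+1$ delays or derivatives of a generic scalar observable; see also \cite{SYC}. Delay coordinates have been applied to molecular data \cite{WF}, although the theorem does not cover diffusions. Its version for stochastic forcing \cite{Stark} gives an embedding for a fixed realization of the noise. Recent proposals \cite{Garcia,Ohkubo} work with distributions or conditional moments, rather than recovering the state from one realization.

It is known in filtering theory that a noise-free observation also reveals its quadratic variation, and that this can be adjoined to the observation repeatedly \cite{TA,JL,CKX}. We use that idea. Our contribution is to determine how much it reveals.

Families of functions closed under inner products of gradients also occur in geometry. Mendes and Radeschi \cite{MR} relate certain polynomial algebras of this kind to equidistant decompositions of spheres. Lytchak \cite{Lytchak} proves rigidity results for singular Riemannian foliations of spaces without conjugate points. These are the closest geometric relatives of our results, but our proofs do not use them. Our theorem on particle systems is also reminiscent of the reconstruction of point sets from unlabeled distances \cite{BK}.

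\subsection{The goal and a brief summary of main results}
Our goal is to decide which functions of the configuration, and in particular which committors, can be read from a CV trajectory. Throughout, the trajectory is observed continuously and exactly.
\begin{itemize}
\item \textbf{Periodic variables} (Theorem \ref{thm:torus}). On a flat torus, the trajectory of any real-analytic CV determines the configuration up to the Euclidean symmetries of the CV, and no further. If the only symmetries are the periods, the equilibrium law of the CV process also determines the dimension, the torus, the CV itself and the potential.
\item \textbf{Molecular variables} (Theorem \ref{thm:mol}). Consider at least five particles of equal mobility in $\R^2$ or $\R^3$. Take a Euclidean-invariant rational CV whose poles lie at fixed complex values of pair distances, and suppose that these pairs form a connected graph. Its trajectory determines the configuration up to congruence and those relabelings that preserve the CV.
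\item \textbf{Generic variables} (Theorems \ref{thm:generic} and \ref{thm:mmap}). On a closed manifold of dimension $m$, almost every smooth scalar CV yields $2m+1$ observable numbers that determine the state. For gradient drift and $m\ge2$, {\tt mmap} applied to them converges to the committor of the \emph{unreduced} system, away from the finitely many critical points of the CV.
\item \textbf{The number of rounds} (Theorem \ref{thm:depth}). For an analytic CV on $\R^m$, at most $m$ rounds of quadratic variation are needed. For a generic one with a fixed number of components, the number is $\log_2\log m+O(1)$.
\end{itemize}

Section \ref{sec:bg} fixes the setting, and Section \ref{sec:main} states the theorems. Section \ref{sec:ex} applies them to the two test systems of \cite{ECT}, and Section \ref{sec:concl} discusses their limits. The proofs are in the appendices.

\section{Background}\label{sec:bg}

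\subsection{The dynamics and the committor}
\begin{assumption}\label{ass}
The configuration space $\M$ is a connected Riemannian manifold of dimension $m$, and $y_t$ is a diffusion on $\M$ with generator
\[
\LL=\beta^{-1}\Delta+b\cdot\nabla .
\]
The drift $b$ is locally Lipschitz on an open set of full measure, in which the process stays for all time. The initial point has a density that is positive almost everywhere.
\end{assumption}
The main case is $dy_t=-\nabla V(y_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t$ on $\R^m$ or on a flat torus. A general metric accommodates nondegenerate multiplicative noise. By Girsanov's theorem and localization, $y_t$ has a density for every $t$.

Let $A,B\subset\M$ be disjoint closures of nonempty open sets with smooth boundaries. The committor $q(y)$ is the probability of reaching $B$ before $A$ from $y$. It is continuous, equals $0$ on $A$ and $1$ on $B$, and satisfies $\LL q=0$ on $\Omega=\M\setminus(A\cup B)$.

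A \emph{collective variable} is a smooth map $\theta:\M\to\R^d$. Fix a time $T>0$.
\begin{definition}
A function $f$ on $\M$ is \emph{visible} if $f(y_T)$ is almost surely equal to a measurable function of the path $(\theta(y_t))_{0\le t\le T}$.
\end{definition}
If $q$ is visible, the Markov property shows that the probability of reaching $B$ before $A$ after time $T$, given only the past of the CV, is exactly $q(y_T)$.

\subsection{Mahalanobis diffusion maps}
The input of {\tt mmap} consists of points $x_1,\dots,x_n$, positive definite matrices $S_1,\dots,S_n$ and a bandwidth $\epsilon$. In \cite{ECT}, $S_i$ is the inverse of the averaged diffusion matrix at $x_i$. With the normalization $\alpha=1/2$, the algorithm forms
\begin{equation}\label{eq:mmap}
K_{ij}=\exp\Big(-\frac{(x_i-x_j)^\top(S_i+S_j)(x_i-x_j)}{4\epsilon}\Big),\quad
p_j=\sum_lK_{jl},\quad
P_{ij}=\frac{K_{ij}p_j^{-1/2}}{\sum_lK_{il}p_l^{-1/2}}.
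\end{equation}
The discrete committor $q_{n,\epsilon}$ equals $0$ on the data in $A$ and $1$ on the data in $B$. It satisfies $Pq_{n,\epsilon}=q_{n,\epsilon}$ at the other data points.

\subsection{Iterated diffusion matrices}
Write $\Gamma(f,g)=\nabla f\cdot\nabla g$, so that $JJ^\top$ has entries $\Gamma(\theta_i,\theta_j)$.
\begin{definition}
The components $\theta_1,\dots,\theta_d$ are \emph{words} of height $0$. If $f$ and $g$ are words, so is $\Gamma(f,g)=\Gamma(g,f)$, and its height is one more than the larger of their heights. We regard a word both as a formal expression and as a function on $\M$.

Let $\W$ be the linear span of the words. Let $\Theta(y)$ be the sequence of the values of all words at $y$, and put
\[
H(y)=\{\nabla f(y):f\in\W\}.
\]
Define $\Theta_k$ and $H_k$ in the same way from the words of height at most $k$. A point is \emph{regular} if $\dim H(y)$ takes its maximal value $r$ there. The set of regular points is denoted by $\Reg$.
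\end{definition}
The set $\Reg$ is open. If the manifold, the metric and $\theta$ are real-analytic, it has full measure, because its complement lies in the zero set of a nonzero analytic Gram determinant.

The next lemma is the observation from filtering theory mentioned above.
\begin{lemma}\label{lem:obs}
For $0<\delta\le T$, the path $(\Theta(y_t))_{T-\delta\le t\le T}$ is almost surely a measurable function of $(\theta(y_t))_{T-\delta\le t\le T}$. The function depends on $\beta$, but not on $\M$, $b$ or $\theta$.
\end{lemma}
\begin{proof}
By It\^o's formula, the covariation of $f(y_t)$ and $g(y_t)$ is $2\beta^{-1}\int\Gamma(f,g)(y_t)\,dt$. It is the almost sure limit of the sums of products of increments along dyadic partitions, since after localization the $L^2$ errors are summable. The integrand is continuous and is recovered by differentiation. Induct on the height.
\end{proof}

\section{Theoretical results}\label{sec:main}

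\subsection{Visibility depends only on the collective variable}
We first show that, for analytic data, the words account for all visible functions.
\begin{theorem}\label{thm:visible}
Let Assumption \ref{ass} hold, and let $\M$, its metric and $\theta$ be real-analytic. For a continuous function $f$, the following are equivalent.
\begin{enumerate}
\item[(i)] $f$ is visible.
\item[(ii)] For every $\delta\in(0,T]$, $f(y_T)$ is almost surely a measurable function of $(\theta(y_t))_{T-\delta\le t\le T}$.
\item[(iii)] $f(y)=f(y')$ whenever $y,y'\in\Reg$ and $\Theta(y)=\Theta(y')$.
\end{enumerate}
It suffices to check (iii) on an open subset of $\Reg$ of full measure.
\end{theorem}
The proof is in Appendix \ref{app:visible}. The problem is thus to find the level sets of $\Theta$.

\subsection{Every analytic variable on a flat torus}
Let $\Lambda\subset\R^m$ be a lattice. We identify functions on $\R^m/\Lambda$ with periodic functions on $\R^m$. Let $G_\theta$ be the group of Euclidean motions $\psi$ of $\R^m$, reflections included, such that $\theta\circ\psi=\theta$. It contains the translations by $\Lambda$.

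\begin{theorem}\label{thm:torus}
Let $\theta:\R^m/\Lambda\to\R^d$ be real-analytic.
\begin{enumerate}
\item[(a)] If $y$ is regular, then $\Theta(y')=\Theta(y)$ if and only if $y'\in G_\theta\,y$.
\item[(b)] Under Assumption \ref{ass}, a continuous function is visible if and only if it is $G_\theta$-invariant. In particular, if $G_\theta=\Lambda$, then the configuration and every committor are determined by an arbitrarily short piece of the CV trajectory.
\item[(c)] Let $\theta':\R^{m'}/\Lambda'\to\R^d$ also be real-analytic, and suppose that $G_\theta=\Lambda$ and $G_{\theta'}=\Lambda'$. Consider equilibrium overdamped Langevin dynamics on the two tori, with smooth potentials $V,V'$ and the same $\beta$. If the two CV processes have the same law on some time interval, then $m=m'$, and there is an isometry $\psi$ between the tori with
\[
\theta'\circ\psi=\theta,\qquad V'\circ\psi=V+\mathrm{const}.
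\]
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:torus}. Its key step is that the words at $y$ determine $\theta$ along the entire straight line $y+t\nabla\theta(y)$. The restriction of $\theta$ to that line is an almost periodic function of $t$ and can be resolved into frequencies.

For example, take $\theta(y)=\sum_{j=1}^m j\,(\cos2\pi y_j+\sin4\pi y_j)$. Comparing Fourier coefficients shows that $G_\theta=\mathbb Z^m$. The trajectory of this one number therefore determines all $m$ coordinates, whatever the forces are.

\begin{remark}
Neither periodicity nor analyticity can simply be dropped from (a). Ferus, Karcher and M\"unzner \cite{FKM} constructed homogeneous quartic polynomials $\theta$ with $|\nabla\theta|^2=16|y|^6$ whose regular level sets in the unit sphere are not orbits of isometry groups. All words are then polynomials in $\theta$ and $|y|^2$, so (a) fails on $\R^m$. A smooth periodic $\theta$ can equal $y_1$ on a ball without having any extra symmetry. Then $\Theta$ does not detect the other coordinates on that ball.
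\end{remark}

\subsection{Variables built from switching functions}
Let $y=(y_1,\dots,y_N)\in(\R^D)^N$, with the standard metric, and put $u_{ij}=|y_i-y_j|^2$. Many CVs in use are polynomials in rational switching functions of the distances. They belong to the following class.
\begin{definition}
A \emph{contact variable} is a real scalar function
\[
\theta(y)=\frac{P(y)}{\prod_{i<j}Q_{ij}(u_{ij})}
\]
that is invariant under the Euclidean motions of $\R^D$, reflections included. Here $P$ and $Q_{ij}$ are polynomials, the fraction is in lowest terms, and no $Q_{ij}$ has a zero in $[0,\infty)$. The \emph{contact graph} joins $i$ and $j$ when $Q_{ij}$ is not constant.
\end{definition}

\begin{theorem}\label{thm:mol}
Let $D\in\{2,3\}$ and $N\ge5$. Let $\theta$ be a contact variable whose contact graph on $\{1,\dots,N\}$ is connected. Let $G$ be the group generated by the Euclidean motions of $\R^D$ and the permutations of the particles that preserve $\theta$.

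There is an open set of configurations of full measure on which $\Theta(y)=\Theta(y')$ if and only if $y'\in Gy$. Consequently, under Assumption \ref{ass}, a continuous function is visible if and only if it is $G$-invariant.
\end{theorem}
The graph need not be rigid; a tree is enough. The proof, in Appendix \ref{app:mol}, follows the same straight lines into the complex domain, where they meet the poles of $\theta$.

\begin{remark}\label{rem:langevin}
The invariant functions in Theorems \ref{thm:torus}(b) and \ref{thm:mol} remain visible for nonexplosive underdamped dynamics
\[
dy_t=v_t\,dt,\qquad dv_t=(b(y_t)-\gamma v_t)\,dt+\sqrt{2\gamma\beta^{-1}}\,dW_t,\qquad\gamma>0.
\]
Indeed, the time derivatives of $f(y_t)$ and $g(y_t)$ have covariation $2\gamma\beta^{-1}\int\Gamma(f,g)(y_t)\,dt$. So $\Theta(y_T)$ is again observable, and $y_T$ again has a density. That direction of the proofs uses nothing else about the dynamics.
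\end{remark}

\subsection{Generic variables and the committor computed by {\tt mmap}}
Now let $\M$ be closed and smooth, and let $\theta$ be scalar. Put
\begin{equation}\label{eq:zeta}
w_0=\theta,\qquad w_{j+1}=\Gamma(\theta,w_j),\qquad \zeta=(w_0,\dots,w_{2m}):\M\to\R^{2m+1}.
\end{equation}
Fix a finite-dimensional space $\mathcal T\subset C^\infty(\M)$ in which the derivatives of orders $0$ to $2m+1$ can be prescribed freely at any two distinct points. Polynomials of high enough degree, restricted to an embedded copy of $\M$, form such a space.

\begin{theorem}\label{thm:generic}
For every $\theta_0\in C^\infty(\M)$ and Lebesgue-almost every $\theta\in\theta_0+\mathcal T$, the set $Z$ of critical points of $\theta$ is finite, $\zeta$ is injective on $\M$, and $\zeta$ is an immersion on $\M\setminus Z$.
\end{theorem}
By Lemma \ref{lem:obs}, the trajectory of such a $\theta$ determines that of $y$, for every drift.

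Let $M(y)$ be the matrix with entries $\Gamma(w_j,w_l)(y)$, $0\le j,l\le2m$. It is observable, and it has rank $m$ off $Z$. We need a substitute for its inverse. For $0<\epsilon\le1$, let $\chi_\epsilon$ be the continuous function on $[0,\infty)$ that equals $1/\lambda$ for $\lambda\ge\epsilon$, equals $1$ at $\lambda=0$, and is affine in between. Fix a spacing $h>0$ and use the input
\begin{equation}\label{eq:input}
x_i=\zeta(y_{ih}),\qquad S_i=\chi_\epsilon\big(M(y_{ih})\big),\qquad 1\le i\le n.
\end{equation}

\begin{theorem}\label{thm:mmap}
Let Assumption \ref{ass} hold with $\M$ closed, $m\ge2$, and $b=-\nabla V$ for a smooth $V$. Let $\theta$ satisfy the conclusion of Theorem \ref{thm:generic}, and suppose that $Z$ does not meet $\partial A\cup\partial B$. Let $q_{n,\epsilon}$ be the committor computed by \eqref{eq:mmap} from the input \eqref{eq:input}. Then almost surely, for every compact set $C\subset\M\setminus Z$,
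\[
\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ \max_{i\le n:\ y_{ih}\in C}\ \big|q_{n,\epsilon}(x_i)-q(y_{ih})\big|=0 ,
\]
where $q$ is the committor of the full system.
\end{theorem}
If $A$ and $B$ are defined by the values of $\theta$, the whole input is obtained from the scalar trajectory and the numbers $\beta$ and $m$. No restrained simulations and no knowledge of $V$ are needed. Theorems \ref{thm:generic} and \ref{thm:mmap} are proved in Appendices \ref{app:generic} and \ref{app:mmap}.

\subsection{The number of rounds}
The \emph{depth} of an analytic CV is the least $k$ such that $H_k=H$ almost everywhere. Define
\begin{gather*}
U_0=d,\qquad U_{j+1}=d+\tfrac12U_j(U_j+1),\\
e_0=d,\qquad e_1=\tfrac12d(d+1),\qquad e_{j+1}=\tfrac12e_j(e_j+3)\ \ (j\ge1),\qquad L_j=e_0+\dots+e_j.
\end{gather*}

\begin{theorem}\label{thm:depth}
Let $\theta:\R^m\to\R^d$ be real-analytic and nonconstant, with depth $k$.
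\begin{enumerate}
\item[(a)] We have $k\le m-1$. Outside a null set of configurations, $\Theta_{k+1}(y)=\Theta_{k+1}(y')$ implies $\Theta(y)=\Theta(y')$.
\item[(b)] There is a nonzero polynomial in the Taylor coefficients of $\theta$ at $0$, depending only on $m$ and $d$, with the following property. If it does not vanish, then $H=\R^m$ almost everywhere and
\[
\min\{j:U_j\ge m\}\le k\le\min\{j:L_j\ge m\}.
\]
For fixed $d$, both bounds are $\log_2\log m+O(1)$ as $m\to\infty$.
\end{enumerate}
\end{theorem}
For $d=2$ we have $U_2=17$ and $L_3=68$, so a generic pair of CVs on $\R^{66}$ has depth exactly $3$. For $d=1$ the generic depth is at most $6$ up to $m=27054$. The proof is in Appendix \ref{app:generic}.

\section{Examples}\label{sec:ex}
We consider the two systems of \cite{ECT} under Assumption \ref{ass}, with the standard metric.

\subsection{Alanine dipeptide}
Let $\theta$ consist of the sines and cosines of the two backbone dihedral angles. Let $\M\subset\R^{66}$ be the set where these angles are defined. They involve five atoms, so every word is a function of those five positions, invariant under rotations and translations. Hence $\dim H\le9$, while the molecule has $60$ internal coordinates. By Theorem \ref{thm:visible}, a committor that depends on the position of any other atom is not visible, however long the recorded history is.

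Now take instead the single variable
\[
\theta=\sum_{\text{bonds }ij}\frac{a_{ij}}{1+(u_{ij}/r_0^2)^3}
\]
with distinct positive weights $a_{ij}$. The terms have distinct poles. The contact graph is therefore the bond graph, and a permutation preserving $\theta$ fixes every bond and hence every atom. By Theorem \ref{thm:mol}, the trajectory of $\theta$ determines all interatomic distances. Only the position, orientation and handedness of the molecule stay hidden.

\subsection{Lennard-Jones 7 in 2D}
The coordination numbers and their second central moment are
\[
c_i=\sum_{j\ne i}\frac1{1+(u_{ij}/r_0^2)^4},\qquad
\mu_2=\frac17\sum_{i=1}^7(c_i-\bar c)^2,
\]
where $r_0=1.5\sigma$ and $\bar c$ is the mean of the $c_i$. The function $\mu_2$ is a contact variable. It is bounded and nonconstant, so it is not a polynomial, and its contact graph has an edge. By permutation symmetry the graph is complete.

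Theorem \ref{thm:mol} shows that the trajectory of $\mu_2$ alone determines the cluster up to congruence and relabeling. By Remark \ref{rem:langevin}, this is also true with a Langevin thermostat.

For overdamped dynamics, suppose that $V$, $A$ and $B$ are invariant under congruence and relabeling. Then the exact committor of the $14$-dimensional system is visible. Committor analysis examines the distribution of $q$ given the values of the CVs. Given instead any short recent piece of the path of $\mu_2$, this distribution is a point mass.

\section{Conclusion}\label{sec:concl}
A collective variable is far from injective, but in the settings above its trajectory loses nothing except symmetry. The error of the reduced model then comes from averaging the diffusion matrix and forgetting its fluctuations. Keeping them restores the setting of Singer and Coifman \cite{SC} and, for generic variables on closed manifolds, lets {\tt mmap} compute the exact committor.

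These results concern continuous, noise-free observations. They do not say that a function of the instantaneous CV approximates the committor. They also make no claim of efficiency at a finite sampling rate, where already the second round of quadratic variation is statistically expensive \cite{Vetter}. We do not know which analytic, permutation-invariant variables outside the class of Theorem \ref{thm:mol} determine a cluster. Functions of the radius of gyration do not.

\appendix

\section{Proof of Theorem \ref{thm:visible}}\label{app:visible}
Clearly (ii) implies (i).

Suppose that (iii) holds on an open set of full measure. Exhaust this set by increasing compact sets $C_j$. On each of them, $f=f_j\circ\Theta$ with $f_j$ continuous on $\Theta(C_j)$. The $f_j$ combine into a Borel function. Since $y_T$ has a density, Lemma \ref{lem:obs} gives (ii).

It remains to derive (iii) from (i). Suppose that $f(y_T)=\Xi\big((\theta(y_t))_{t\le T}\big)$ almost surely. Suppose also that $y,y'\in\Reg$ satisfy $\Theta(y)=\Theta(y')$ and $f(y)\ne f(y')$.

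\medskip\noindent\textbf{Step 1: matching charts.}
Choose words $w=(w_1,\dots,w_r)$ with independent gradients at $y$. Their Gram matrix $\Gamma(w,w)$ consists of words, so their gradients are independent at $y'$ too. Complete $w$ to analytic product charts $(w,z)$ near $y$ and $(w,z')$ near $y'$. In these charts every word $g$ is an analytic function of $w$ alone, say $F_g(w)$ and $F'_g(w)$.

On functions of $w$ we have
\[
\frac{\partial}{\partial w_i}=\sum_j\big(\Gamma(w,w)^{-1}\big)_{ij}\,\Gamma(w_j,\cdot).
\]
Thus each derivative of $F_g$ is a polynomial in the words and in $1/\det\Gamma(w,w)$, and the same polynomial gives the corresponding derivative of $F'_g$. The two Taylor series at $w(y)$ agree, so $F_g=F'_g$ near $w(y)$.

In particular, points of the two charts with the same $w$ have the same $\Theta$. By Fubini's theorem we may move $y$ and $y'$ slightly so that $b$ is Lipschitz near both. Center the charts at these points. Shrink them to balls of a common radius $R$ on which $b$ is bounded and on which the two ranges of $f$ are disjoint.

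\medskip\noindent\textbf{Step 2: a coupling.}
In the two charts, write the inverse metrics as $\sigma\sigma^\top$ and $\sigma'\sigma'^\top$, with lower triangular Cholesky factors. Both upper left $r\times r$ blocks are the Cholesky factor of $\Gamma(w,w)$, so they are the same function of $w$. With one Brownian motion $W$, solve
\[
dX=-\kappa X\,dt+\sqrt{2/\beta}\,\sigma(X)\,dW,\qquad
dX'=-\kappa X'\,dt+\sqrt{2/\beta}\,\sigma'(X')\,dW
\]
up to exit from the balls. Take $X_0=X'_0$ uniform in a small concentric ball. The first $r$ components of $X$ and $X'$ solve the same autonomous Lipschitz equation. They agree until the first exit, and hence so do $\theta(X_t)$ and $\theta(X'_t)$.

The drift of $|X|^4$ is at most $-4\kappa|X|^4+C|X|^2\le C^2/(16\kappa)$. The probability of exit before time $T$ is therefore at most
\[
R^{-4}\big(\mathbb E|X_0|^4+C^2T/(16\kappa)\big),
\]
and likewise for $X'$. Choose the initial ball and $\kappa$ so that both probabilities are below $1/2$.

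By Girsanov's theorem, the law of each process, restricted to the event of no exit, is absolutely continuous with respect to the law of $(y_t)_{t\le T}$. With positive probability neither process exits, and then
\[
f(X_T)=\Xi(\theta(X))=\Xi(\theta(X'))=f(X'_T).
\]
This contradicts the choice of the balls. \qed

\section{Proof of Theorem \ref{thm:torus}}\label{app:torus}
We begin with two lemmas for an arbitrary real-analytic $\theta$ on $\R^m$. Write $\nabla^ng[v_1,\dots,v_n]$ for the $n$th derivative of $g$ as a symmetric multilinear form. The case $n=2$ of the first lemma is the familiar expression of the Hessian through $\Gamma$ \cite{BGL}.

\begin{lemma}\label{lem:taylor}
If $g,f_1,\dots,f_n\in\W$, then $\nabla^ng[\nabla f_1,\dots,\nabla f_n]\in\W$. It is given by a formal linear combination of words that does not depend on $\theta$ or $m$.
\end{lemma}
\begin{proof}
The case $n=0$ is trivial. Since $(\nabla^2f)\nabla f=\frac12\nabla\Gamma(f,f)$, differentiation along $\nabla f$ gives
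\[
\nabla^{n+1}g[\nabla f,\dots,\nabla f]
=\Gamma\big(f,\nabla^ng[\nabla f,\dots,\nabla f]\big)
-\frac n2\,\nabla^ng[\nabla\Gamma(f,f),\nabla f,\dots,\nabla f].
\]
By induction the right side has the required form for every $f\in\W$. Polarization in $f$ gives the claim for $n+1$.
\end{proof}

\begin{lemma}\label{lem:line}
Let $\theta:\R^m\to\R^d$ be real-analytic.
\begin{enumerate}
\item[(a)] Let $\theta':\R^{m'}\to\R^d$ be real-analytic, and mark its words by primes. If $\Theta(y)=\Theta'(y')$, there is a linear isometry $O$ of $H(y)$ onto $H'(y')$ such that
\[
\Theta(y+v)=\Theta'(y'+Ov)\qquad\text{for all }v\in H(y).
\]
\item[(b)] For $f,g\in\W$, $y\in\R^m$ and $t\in\R$,
\[
\big(I+t\nabla^2f(y)\big)\,\nabla g\big(y+t\nabla f(y)\big)\in H(y).
\]
\item[(c)] If $f\in\W$ and $y$ is regular, then $\nabla f(y)\in H(y+t\nabla f(y))$ for small $|t|$, locally uniformly in $y$.
\end{enumerate}
\end{lemma}
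\begin{proof}
(a) We have $|\nabla f(y)|^2=\Gamma(f,f)(y)=|\nabla f'(y')|^2$ for every formal combination $f$ of words. So $O:\nabla f(y)\mapsto\nabla f'(y')$ is a well-defined isometry. For a word $g$, the functions $g(y+t\nabla f(y))$ and $g'(y'+t\nabla f'(y'))$ are analytic in $t\in\R$. By Lemma \ref{lem:taylor} they have the same Taylor series at $0$, so they coincide.

(b) The vector in question is the gradient in $y$ of $g(y+t\nabla f(y))$. It is analytic in $t\in\R$. By Lemma \ref{lem:taylor}, its Taylor coefficients at $t=0$ are gradients of elements of $\W$ at $y$. Its component orthogonal to $H(y)$ therefore vanishes identically.

(c) For small $|t|$, the point $y+t\nabla f(y)$ is regular and $I+t\nabla^2f(y)$ is invertible. By (b), this matrix maps $H(y+t\nabla f(y))$ onto $H(y)$. It also maps $\nabla f(y)$ to $\nabla f(y)+\frac t2\nabla\Gamma(f,f)(y)$, which lies in $H(y)$. The claim follows.
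\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:torus}]
Write $\theta_j(y)=\sum_{\xi\in\Sigma_j}c_{j,\xi}\,e^{i\xi\cdot y}$ with all $c_{j,\xi}\ne0$. The series and its derivatives converge absolutely. Let $E$ be the linear span of $\bigcup_j\Sigma_j$. Every word is invariant under translations along $E^\perp$, so $H(y)\subset E$ for all $y$.

We claim that $H(y)=E$ for almost every $y$. Fix $j$ and distinct $\xi,\xi'\in\Sigma_j$. The analytic function $(\xi-\xi')\cdot\nabla\theta_j$ is not identically zero. Otherwise its Fourier coefficients would give $(\xi-\xi')\cdot\xi=(\xi-\xi')\cdot\xi'=0$, and hence $\xi=\xi'$. There are countably many such pairs. So for almost every $y$, with $v=\nabla\theta_j(y)$, the numbers $\xi\cdot v$, $\xi\in\Sigma_j$, are distinct.

Take such a $y$ and a vector $a\perp H(y)$. Put $a'=\nabla^2\theta_j(y)\,a$. For a vector $z$, let
\[
\phi_z(t)=z\cdot\nabla\theta_j(y+tv)=\sum_{\xi\in\Sigma_j}i(\xi\cdot z)\,c_{j,\xi}\,e^{i\xi\cdot y}\,e^{it\,\xi\cdot v}.
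\]
The frequencies are distinct, so each coefficient is the long-time average of $\phi_z(t)e^{-it\,\xi\cdot v}$.

Lemma \ref{lem:line}(b) with $f=g=\theta_j$ says that
\[
\phi_a(t)+t\,\phi_{a'}(t)=0\qquad\text{for all }t\in\R.
\]
Since $\phi_a$ is bounded, $\phi_{a'}(t)\to0$ as $|t|\to\infty$. All coefficients of $\phi_{a'}$ therefore vanish. Hence $\phi_a\equiv0$, and $\xi\cdot a=0$ for every $\xi\in\Sigma_j$. This holds for each $j$, which proves the claim. Thus $\Reg=\{y:H(y)=E\}$.

(a) Let $y$ be regular and $\Theta(y)=\Theta(y')$. Lemma \ref{lem:line}(a) gives an isometry $O$ of $E$ onto $H(y')\subset E$, hence onto $E$. Extend $O$ by the identity on $E^\perp$, and put $\psi(y+v)=y'+Ov$. Then $\theta\circ\psi=\theta$ on $y+E$. By invariance along $E^\perp$, this holds everywhere. So $\psi\in G_\theta$ and $\psi(y)=y'$. Conversely, Euclidean motions commute with $\Gamma$, so all words are $G_\theta$-invariant.

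(b) The set $\Reg$ is dense and $G_\theta$-invariant. The claim follows from (a) and Theorem \ref{thm:visible}.

(c) Since $G_\theta=\Lambda$, we have $E=\R^m$, and likewise $E'=\R^{m'}$. By Lemma \ref{lem:obs}, $\Theta$ and $\Theta'$ push the two Gibbs measures forward to the same measure. The $\sigma$-compact sets $\Theta(\Reg)$ and $\Theta'(\Reg')$ both have full measure for it, so they intersect.

Lemma \ref{lem:line}(a) now gives an affine isometry $\psi$ of $\R^m$ onto $\R^{m'}$ with $\Theta'\circ\psi=\Theta$. It conjugates $G_\theta$ to $G_{\theta'}$, so it descends to an isometry of the tori. By (a), $\Theta'$ is injective on the regular part of the second torus, and its inverse there is Borel. Hence $\psi$ carries the first Gibbs measure to the second. This gives $V'\circ\psi=V+\mathrm{const}$.
\end{proof}

\section{Proof of Theorem \ref{thm:mol}}\label{app:mol}
We use Whitney's theorem on line graphs in the following form \cite{Whitney}; see also \cite[Chapter 8]{Harary}. \emph{Let a connected simple graph have at least five vertices. Then every permutation of its edges that preserves adjacency and nonadjacency is induced by an automorphism of the graph.}

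Write $u_e=u_{ij}$ for a pair $e=ij$. For distinct $i,j,k$, direct calculation gives
\begin{equation}\label{eq:triangle}
\Gamma(u_{ij},u_{ij})=8u_{ij},\qquad \Gamma(u_{ij},u_{ik})=2(u_{ij}+u_{ik}-u_{jk}).
\end{equation}
Also $\Gamma(u_e,u_{e'})=0$ for disjoint pairs.

Over $\C$, the denominator of $\theta$ is a product of factors $u_e-c$, where $e$ is an edge of the contact graph and $c\notin[0,\infty)$. These factors are irreducible because $D\ge2$ and $c\ne0$. None of them divides $P$. All words are rational functions, holomorphic where the denominator does not vanish.

\medskip\noindent\textbf{Step 1: a good set of configurations.}
For a factor $u_e-c$ with $e=ij$, and a real $y$ with $u_e(y)>0$, put
\[
p_{e,c}(y)=y+\tfrac14(s-1)\nabla u_e(y),\qquad s=\sqrt c\big/\sqrt{u_e(y)}.
\]
This operation multiplies $y_i-y_j$ by $s$ and keeps the midpoint fixed. Thus $u_e=c$ and $\nabla u_e=s\nabla u_e(y)$ at the point $p_{e,c}(y)$.

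Near each real $y$, the map $p_{e,c}$ extends to a holomorphic submersion into the irreducible quadric $\{u_e=c\}$. A polynomial not divisible by $u_e-c$ is therefore nonzero at $p_{e,c}(y)$ for almost every real $y$.

Call $y$ \emph{good} if it satisfies the following conditions.
\begin{itemize}
\item It is regular.
\item Every $D+1$ of its particles are affinely independent, and no three form a right angle.
\item For every factor $u_e-c$, neither $P$ nor any other factor vanishes at $p_{e,c}(y)$.
\end{itemize}
The good configurations form an open set of full measure.

\medskip\noindent\textbf{Step 2: the gradients of the contact distances lie in $H$.}
Let $y$ be good. Choose words $w=(w_1,\dots,w_r)$ whose gradients form a basis of $H(y)$, and put $\omega=\nabla w_1\wedge\dots\wedge\nabla w_r$. By Lemma \ref{lem:line}(c),
\begin{equation}\label{eq:wedge}
\nabla\theta(z)\wedge\omega\big(z+t\nabla\theta(z)\big)=0
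\end{equation}
for real $z$ near $y$ and small real $t$. The left side is rational in $(z,t)$. So \eqref{eq:wedge} holds for all complex $(z,t)$ at which it is defined.

Let $p=p_{e,c}(y)$. Near $p$ we have $\theta=F/(u_e-c)^l$, with $l\ge1$, $F$ holomorphic and $F(p)\ne0$. The field $\nu=(u_e-c)^{l+1}\nabla\theta$ is holomorphic near $p$, and
\[
\nu(p)=-lF(p)\,\nabla u_e(p)
\]
is a nonzero multiple of $\nabla u_e(y)$. Hence $p+t_0\nu(p)=y$ for some $t_0\in\C$.

Rescaling $t$ in \eqref{eq:wedge} gives $\nu(z)\wedge\omega(z+t_0\nu(z))=0$ for $z$ near $p$ and off the quadric. Letting $z\to p$, we obtain $\nabla u_e(y)\wedge\omega(y)=0$. Thus $\nabla u_e(y)\in H(y)$ for every edge $e$ and every good $y$.

\medskip\noindent\textbf{Step 3: the gradients of all distances lie in $H$.}
Near a good point, a smooth function has its gradient in $H$ if and only if it is a function of $w$. By the chain rule, such functions are closed under $\Gamma$. So \eqref{eq:triangle} shows that if $u_{ij}$ and $u_{ik}$ have this property, then $u_{jk}$ has it too. Since the graph is connected, all $u_{ij}$ have it.

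The particles affinely span $\R^D$. A velocity that preserves all distances to first order is therefore an infinitesimal rigid motion. The words are invariant under rigid motions, so at a good point
\begin{equation}\label{eq:H}
H(y)=\{\text{infinitesimal rigid motions of }y\}^\perp .
\end{equation}

\medskip\noindent\textbf{Step 4: the poles on a slice.}
For a good $y$, let $\mathcal S=y+H(y)$. We record three facts.

First, the rigid motions of the points of $\mathcal S$ near $y$ fill a neighborhood of $y$, by \eqref{eq:H}. Hence $u_e$ and $u_{e'}$ are not proportional on $\mathcal S$ when $e\ne e'$.

Second, the affine map $z\mapsto z_i-z_j$ sends $\mathcal S$ onto $\R^D$. Otherwise, by \eqref{eq:H}, some infinitesimal rigid motion would equal $a\ne0$ at $y_i$, equal $-a$ at $y_j$, and vanish at the other $N-2\ge D$ particles. But an infinitesimal rigid motion vanishing at $D$ affinely independent points is zero. It follows that $u_e$ has minimum $0$ on $\mathcal S$, and that $u_e-c$ remains irreducible on the complexification of $\mathcal S$.

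Third, $p_{e,c}(y)$ lies in that complexification, and $P$ does not vanish there. So no factor of the denominator cancels when $\theta$ is restricted to $\mathcal S$.

\medskip\noindent\textbf{Step 5: matching the edges.}
Let $y,y'$ be good, with $\Theta(y)=\Theta(y')$. Lemma \ref{lem:line}(a) gives an affine isometry $\psi(y+v)=y'+Ov$ between their slices, with $\Theta\circ\psi=\Theta$. In particular $\theta\circ\psi=\theta$ on $\mathcal S$. By unique factorization, for each factor $u_e-c$ there are a factor $u_{e'}-c'$ and a constant $\lambda\neq0$ with
\[
u_{e'}\circ\psi-c'=\lambda(u_e-c)\qquad\text{on }\mathcal S.
\]
The quadratic parts of $u_{e'}\circ\psi$ and $u_e$ are real, nonnegative and nonzero, so $\lambda>0$. Both functions have minimum $0$, so $u_{e'}\circ\psi=\lambda u_e$. By the first fact in Step 4, applied to both slices, $e\mapsto e'$ is well defined and injective. It is thus a permutation of the edges.

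The gradients of the distances at $y$ and $y'$ are tangent to the slices. Hence
\[
\nabla u_{e'}(y')=\lambda\,O\nabla u_e(y).
\]
Taking norms and using \eqref{eq:triangle} gives $8\lambda u_e(y)=8\lambda^2u_e(y)$, so $\lambda=1$. Therefore the inner products of these gradients are preserved. At a good point, two distinct edges are adjacent exactly when this inner product is nonzero. By Whitney's theorem there is a permutation $\pi$ of the particles such that
\begin{equation}\label{eq:match}
u_{\pi(i)\pi(j)}\circ\psi=u_{ij}\qquad\text{on }\mathcal S
\end{equation}
for every edge $ij$.

\medskip\noindent\textbf{Step 6: matching all pairs.}
The words $w$ are local coordinates on both slices, and $w\circ\psi=w$. Each distance is a function of $w$ near $y$, and also near $y'$. If \eqref{eq:match} holds near $y$ for a pair $ij$, then $u_{ij}$ near $y$ and $u_{\pi(i)\pi(j)}$ near $y'$ are the same function of $w$.

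The map $\psi$ also preserves the words $\Gamma(w_a,w_b)$. By the chain rule and \eqref{eq:triangle}, if \eqref{eq:match} holds near $y$ for $ij$ and for $ik$, it holds near $y$ for $jk$. By connectedness it holds near $y$ for all pairs.

For $z\in\mathcal S$ near $y$, the configuration $\psi(z)$ is therefore congruent to $z$ relabeled by $\pi$. Since $\theta(\psi(z))=\theta(z)$, the relabeling preserves $\theta$ at these points. It then does so on a neighborhood of $y$, and by analyticity everywhere. Thus $y'=\psi(y)\in Gy$.

Conversely, all words are $G$-invariant. The statement about visible functions follows from Theorem \ref{thm:visible} and the density of $\Reg$. \qed

\section{Proofs of Theorems \ref{thm:generic} and \ref{thm:depth}}\label{app:generic}
For a word $w$, let $P_w\varphi$ be the derivative of $w$ when $\theta$ is perturbed in the direction $\varphi$. Then
\begin{equation}\label{eq:lin}
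P_{\theta_i}\varphi=\varphi_i,\qquad
P_{\Gamma(f,g)}\varphi=\Gamma(f,P_g\varphi)+\Gamma(g,P_f\varphi).
\end{equation}
So $P_w$ is a linear differential operator whose order is at most the height of $w$.

\begin{proof}[Proof of Theorem \ref{thm:generic}]
We use the dimension count customary in embedding theorems \cite{Takens,SYC}. Let $Y$ be a manifold of dimension at most $2m$, and consider a submersion from an open subset of $(\theta_0+\mathcal T)\times Y$ to $\R^{2m+1}$. Its zero set has dimension less than $\dim\mathcal T$, so it projects to a null set of $\theta$'s.

For the words \eqref{eq:zeta}, $P_{w_0}$ is the identity. By \eqref{eq:lin}, $P_{w_j}$ has principal symbol $2(\xi\cdot\nabla\theta)^j$ for $j\ge1$. Let $\nabla\theta(y)\ne0$. Then the functionals $\varphi\mapsto P_{w_j}\varphi(y)$, $0\le j\le2m$, have distinct orders and are linearly independent. The same is true of the functionals $\varphi\mapsto a\cdot\nabla P_{w_j}\varphi(y)$, for any unit tangent vector $a$.

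By the choice of $\mathcal T$, the following maps to $\R^{2m+1}$ are therefore submersions:
\begin{itemize}
\item $\zeta(y)-\zeta(y')$, on pairs of distinct noncritical points;
\item $d\zeta(y)\,a$, on unit tangent vectors at noncritical points;
\item $(d\theta(y),\,d\theta(y'),\,\theta(y)-\theta(y'))$, in local coordinates on pairs of distinct points.
\end{itemize}
For almost every $\theta$, none of them has a zero. By Sard's theorem, almost every $\theta$ is also a Morse function, so $Z$ is finite.

The second map shows that $\zeta$ is an immersion off $Z$. The first shows that $\zeta$ separates noncritical points, and the third that it separates critical points. A critical point is separated from a noncritical one by $w_1=|\nabla\theta|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
(a) Let $r_j$ be the maximal dimension of $H_j$, which is attained almost everywhere. We have $r_0\ge1$. Suppose that $r_{j+1}=r_j$. On some open set, all words of height at most $j+1$ are functions of $r_j$ independent words $w$ of height at most $j$. These include the entries of $\Gamma(w,w)$, so by the chain rule every word is a function of $w$ there. Hence $r=r_j$. The $r_j$ thus increase strictly until they reach $r\le m$, and $k\le m-1$.

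For each list $w$ of $r$ words of height at most $k$, cover the set where their gradients are independent by countably many product charts. In each chart, $\Theta_{k+1}=F(w)$ with $F$ analytic. For two charts with the same list, the maps $F,F'$ are either identical on a given component of their common domain, or agree only on a null subset of it. Discard the preimages of all these null sets, and the points where $\dim H_k<r$.

Let $y,y'$ be remaining points with $\Theta_{k+1}(y)=\Theta_{k+1}(y')$. Their Gram matrices agree, so the same list $w$ serves for both. Then $F=F'$ near $w(y)$. Thus $\theta$ and $\Gamma(w,w)$ are the same functions of $w$ in both charts, and by the chain rule so are all words.

(b) There are $U_j$ words of height at most $j$. This gives the lower bound whenever $H=\R^m$ almost everywhere.

For the upper bound, define sets of words by $E_0=\{\theta_1,\dots,\theta_d\}$, $E_1=\{\Gamma(f,g):f,g\in E_0\}$, and
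\[
E_{j+1}=\{\Gamma(f,g):f,g\in E_j\}\cup\{\Gamma(f,\theta_1):f\in E_j\},\qquad j\ge1.
\]
Then $|E_j|=e_j$. List these words as $w_1,w_2,\dots$ in order of increasing height. We show by induction on $n$ that some polynomial $\theta$ on $\R^n$ makes $\nabla w_1(0),\dots,\nabla w_n(0)$ independent. For $n\le d$, take coordinate functions.

Suppose that $\theta$ works for some $n\ge d$, and let $w_{n+1}\in E_j$. The linear forms $\xi_f=\xi\cdot\nabla f(0)$, for $f\in E_0\cup\dots\cup E_{j-1}$, are independent. We treat them as independent variables. For $w\in E_l$, let $s_w(\xi)$ be the $\R^d$-valued symbol of order $l$ of $P_w$ at $0$. The symbols of $E_0$ are the standard basis vectors. For $f,g\in E_l$, \eqref{eq:lin} gives
\[
s_{\Gamma(f,g)}=\xi_fs_g+\xi_gs_f,\qquad s_{\Gamma(f,\theta_1)}=\xi_{\theta_1}s_f\quad(\text{the latter for }l\ge1).
\]
In particular, the symbols of $E_l$ involve only the variables of $E_0,\dots,E_{l-1}$.

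Let $l<j$, and suppose that the symbols of $E_l$ are independent. A relation among those of $E_{l+1}$ has the form
\[
\sum_{f,g\in E_l}C_{fg}\,\xi_fs_g+\xi_{\theta_1}\sum_{f\in E_l}c_fs_f=0,
\]
with $C$ symmetric and the second sum absent for $l=0$. The coefficients of the variables $\xi_f$, $f\in E_l$, give $C=0$. Then $c=0$ as well. So the symbols are independent within each of $E_0,\dots,E_j$. Different levels have different orders, so the functionals $\varphi\mapsto P_{w_i}\varphi(0)$, $i\le n+1$, are independent.

Choose a polynomial $\varphi$ on which the first $n$ of these functionals vanish and the last equals $1$. On $\R^{n+1}$, take the CV $\theta(y)+\eta z\varphi(y)$. By \eqref{eq:lin}, its words are
\[
w(y)+\eta z\,P_w\varphi(y)+O(\eta^2).
\]
The Jacobian determinant of the first $n+1$ of them at $0$ is
\[
\eta\,\det\big(\nabla w_1(0),\dots,\nabla w_n(0)\big)+O(\eta^2),
\]
which is nonzero for small $\eta\ne0$. This completes the induction.

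For $n=m$, the determinant is thus a nonzero polynomial in the Taylor coefficients of $\theta$. When it does not vanish, analyticity gives $H_j=\R^m$ almost everywhere for every $j$ with $L_j\ge m$.

Finally, $U_j+1\le(d+1)^{2^j}$. Also $e_3\ge5$ and $e_{j+1}\ge e_j^2/2$, so $e_j\ge2(5/2)^{2^{j-3}}$ for $j\ge3$. These two estimates give the asymptotics.
\end{proof}

\section{Proof of Theorem \ref{thm:mmap}}\label{app:mmap}
We work on $\M$. Let $\rho\propto e^{-\beta V}$ be the Gibbs density and $S_\epsilon=\chi_\epsilon(M)$. Put
\[
k_\epsilon(y,y')=\exp\Big(-\frac{(\zeta(y)-\zeta(y'))^\top(S_\epsilon(y)+S_\epsilon(y'))(\zeta(y)-\zeta(y'))}{4\epsilon}\Big),
\qquad \rho_\epsilon(y)=\int k_\epsilon(y,y')\rho(y')\,dy'.
\]
Let $\mathcal P_\epsilon$ be the Markov operator whose kernel is proportional to $k_\epsilon(y,y')\rho_\epsilon(y')^{-1/2}\rho(y')\,dy'$.

\medskip\noindent\textbf{Step 1: the limit $n\to\infty$.}
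The chain $(y_{ih})$ is ergodic, so its empirical measures almost surely converge weakly to $\rho$. Fix $\epsilon$. The kernel $k_\epsilon$ is continuous and positive on $\M\times\M$.

Define $g_n(y)$ as the average of $q_{n,\epsilon}$ with the weights \eqref{eq:mmap}, with the $i$th data point replaced by an arbitrary $y\in\M$. The functions $g_n$ take values in $[0,1]$ and are equicontinuous. On the data, $q_{n,\epsilon}=1_B+1_\Omega\,g_n$.

Since $\partial A\cup\partial B$ is a null set, every uniform subsequential limit $g$ satisfies $g=\mathcal P_\epsilon(1_B+1_\Omega\,g)$. This equation has only one bounded solution, because $\sup_y\mathcal P_\epsilon1_\Omega(y)<1$. Hence $q_{n,\epsilon}$ converges, uniformly on the data, to $q_\epsilon=1_B+1_\Omega\,g$. This function takes values in $[0,1]$ and satisfies $\mathcal P_\epsilon q_\epsilon=q_\epsilon$ on $\Omega$.

\medskip\noindent\textbf{Step 2: consistency.}
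We have $c_0I\le S_\epsilon\le\epsilon^{-1}I$ for some $c_0>0$. The upper bound gives $k_\epsilon\ge\exp(-C_0\,\mathrm{dist}^2/\epsilon^2)$, and hence $c\,\epsilon^m\le\rho_\epsilon\le1$ everywhere. The lower bound and the injectivity of $\zeta$ give $k_\epsilon\le e^{-c_\delta/\epsilon}$ when $\mathrm{dist}\ge\delta$. Therefore
\begin{equation}\label{eq:far}
\sup_y\ \mathcal P_\epsilon\big(y,\{y':\mathrm{dist}(y,y')\ge\delta\}\big)=o(\epsilon)\qquad\text{for every }\delta>0.
\end{equation}

Fix a compact subset of $\M\setminus Z$. Near it, for small $\epsilon$, $S_\epsilon$ is the pseudoinverse of $M$ plus the orthogonal projection onto $\ker M$. This matrix $S$ is smooth and independent of $\epsilon$. In an orthonormal frame, $M=d\zeta\,d\zeta^\top$ with $d\zeta$ injective, so $d\zeta^\top S\,d\zeta=I$.

Write $k_\epsilon=e^{-Q/(2\epsilon)}$ there. Then $Q-\mathrm{dist}^2$ is smooth near the diagonal and vanishes there to third order. It is symmetric in $(y,y')$, so its cubic term vanishes, and $Q=\mathrm{dist}^2+O(\mathrm{dist}^4)$. Taylor expansion in normal coordinates, as in \cite{CL}, now gives
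\[
\int k_\epsilon(y,y')\varphi(y')\,dy'=(2\pi\epsilon)^{m/2}\Big[\varphi+\epsilon\big(\tfrac12\Delta\varphi+a_0\varphi\big)+o(\epsilon)\Big](y)
\]
for smooth $\varphi$, locally uniformly off $Z$. The continuous function $a_0$ does not depend on $\varphi$.

Taking $\varphi=\rho$ shows that $\rho_\epsilon^{-1/2}=(2\pi\epsilon)^{-m/4}\rho^{-1/2}(1+\epsilon a_1+o(\epsilon))$, with $a_1$ continuous off $Z$. Insert this in the numerator and denominator of $\mathcal P_\epsilon f$, discarding distant points by \eqref{eq:far}. The terms with $a_0$ and $a_1$ cancel, and
\begin{equation}\label{eq:cons}
\mathcal P_\epsilon f-f=\frac\epsilon2\,\frac{\Delta(f\rho^{1/2})-f\Delta\rho^{1/2}}{\rho^{1/2}}+o(\epsilon)=\frac{\beta\epsilon}2\,\LL f+o(\epsilon)
\end{equation}
for smooth $f$, locally uniformly off $Z$.

\medskip\noindent\textbf{Step 3: the limit $\epsilon\to0$.}
Remove from $\Omega$ the closed balls of small radius $s$ around the points of $Z\cap\Omega$, and call the result $\Omega_s$. Its boundary is smooth, and its closure avoids $Z$. Define two functions on it:
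\begin{itemize}
\item $v_s$ solves $\LL v_s=0$, with value $1$ on the small spheres and $0$ on $\partial A\cup\partial B$;
\item $\tau$ solves $\LL\tau=-1$, with zero boundary values.
\end{itemize}
Extend $v_s$, $\tau$ and $q$ smoothly from $\overline{\Omega_s}$ to $\M$, and call the last extension $\bar q$. For $\eta>0$, put
\[
F_\pm=v_s+\eta\tau+\eta\pm(\bar q-q_\epsilon).
\]
By the boundary values, there is a neighborhood $\mathcal O$ of $\overline{\Omega_s}$, independent of $\epsilon$, such that $F_\pm\ge0$ on $\mathcal O\setminus\Omega_s$. Redefine $F_\pm$ to be zero outside $\mathcal O$. By \eqref{eq:far} and \eqref{eq:cons}, for small $\epsilon$,
\[
\mathcal P_\epsilon F_\pm-F_\pm\le-\beta\epsilon\eta/4\qquad\text{on }\Omega_s .
\]
If $\inf F_\pm$ were negative, it would be approached by points of $\Omega_s$. This contradicts the last inequality, since $\mathcal P_\epsilon F_\pm\ge\inf F_\pm$. Hence
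\[
|q_\epsilon-q|\le v_s+\eta\tau+\eta\qquad\text{on }\Omega_s .
\]
Let $\epsilon\to0$ and then $\eta\to0$.

Since $m\ge2$, the diffusion does not hit points. So $v_s$ decreases to $0$ as $s\to0$, uniformly on $C\cap\overline\Omega$ by Dini's theorem. On $A\cup B$ we have $q_\epsilon=q$. Thus $q_\epsilon\to q$ uniformly on $C$, and Step 1 completes the proof. \qed

\end{document}
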